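# A Single-Exponential Additive Approximation Scheme for Well-Conditioned Sparse Generalized Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse generalized eigenvalue problem minimizes $x^TAx/x^TCx$ over vectors in $\mathbb R^n$ with at most $s$ nonzero entries. Exhaustive search examines $\binom ns$ supports. We show that the dimension can be removed from the exponent. For fixed $\eta>0$ and a matrix $C$ of bounded condition number, a deterministic working set method finds an $s$-sparse vector within $\eta\|A\|/\lambda_{\min}(C)$ of the global optimum in $2^{O(s)}\mathrm{poly}(n)$ operations. It needs no initial guess, eigenvalue gap or statistical model.

For sparse PCA, the same time bound gives a factor $1-\eta$ of the optimal variance in two settings: on every covariance matrix if $O(s\log n)$ nonzero entries are allowed, and with $s$ nonzero entries if only $O(s)$ eigenvalues exceed a fixed multiple of the optimum. Finally, for fixed $s\ge3$ and polynomially bounded integer data, we reduce the exact problem to weighted triangle problems. A recent shortest paths algorithm then gives time $O(n^{s-\delta})$ for some $\delta>0$.

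## 1. Introduction

We study the global solution of

$$
f^*\triangleq\min_{x\ne0,\ \|x\|_0\le s} f(x),\qquad f(x)\triangleq\frac{x^TAx}{x^TCx}, \tag{1}
$$

where $A,C\in\mathbb R^{n\times n}$ are symmetric and $C\succ0$. This problem covers the sparse versions of principal component analysis (PCA), Fisher discriminant analysis (FDA) and canonical correlation analysis (CCA).

Yuan, Shen and Zheng [1], building on Beck and Vaisbourd [2], approach (1) by combinatorial search over small working sets, chosen by random and greedy rules. Their target is a block-$k$ optimal point, which no change of $k$ coordinates can improve. Such a point may be far from optimal. For example, take $C=I$ and $-A=\mathrm{diag}(\mathbf 1\mathbf 1^T/s,\ (k+1)/s)$, with $\mathbf 1\in\mathbb R^s$ and $k+1<s$. The last coordinate vector is block-$k$ optimal with value $-(k+1)/s$, whereas $f^*=-1$. We ask how much combinatorial search a global guarantee requires.

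One line of work treats worst-case sparse PCA. Polynomial-time methods achieve ratios such as $n^{-1/3}$ [3], or errors proportional to the trace with relaxed sparsity [4]. Low-rank methods incur an error governed by the first discarded eigenvalue [5]. Thresholding helps when it splits the matrix into small blocks [6]. Iakovidis and Pensia [7] obtain a relaxed certificate in time $s^{O(\log s)}\mathrm{poly}(n)$. It is either an $O(s^2)$-sparse vector or a feasible matrix of a semidefinite relaxation.

Another line assumes that a leading population eigenvector is sparse and separated by a gap. It includes the truncated power method [8], the truncated Rayleigh flow [9] and the recent method of [10]. In spiked models, enumerating small seeds trades time for samples [11, 12].

Three limitations remain. **(i)** The general worst-case methods above do not reach arbitrary accuracy with $s$ nonzero entries. **(ii)** The recovery methods need assumptions on the solution. **(iii)** Elementary enumeration is expensive. One can discard entries below $\varepsilon/s$ times the spectral norm and list the connected supports that remain. This gives $n(s/\varepsilon)^{O(s)}$ candidates, which is still $n^{\Theta(s)}$ when $s$ is a power of $n$.

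We grow a support by choosing coordinates with probability proportional to their squared residuals. Suppose $t$ coordinates of a good solution have been found. Either they already interact only weakly with the rest of that solution, or the next choice is correct with probability at least a constant times $t/s$. These probabilities multiply to $2^{-O(s)}$, whatever the dimension.

This sampling is related to $D^2$-sampling for clustering [13], and our splitting argument is related to region growing in graphs [14]. We also use seed enumeration [11, 12], nets for a low-rank term [15], and the parametric reformulation of Dinkelbach [16].

**Contributions:** **(i)** We show that, after rounding, every sparse unit vector splits into weakly interacting pieces from one computable list. At fixed accuracy the list has $2^{O(s)}n$ members (Section 4). **(ii)** For well-conditioned $C$, we obtain a single-exponential additive approximation scheme. For $A\preceq0$, we obtain a multiplicative scheme with relaxed sparsity (Theorem 1). **(iii)** We remove any $p$ leading covariance eigenvalues from the error bound, at a further cost of $2^{O(s+p)}\mathrm{poly}(n)$ for fixed accuracy (Theorem 2). **(iv)** For fixed $s\ge3$ and polynomially bounded integer data, we solve (1) exactly in time $O(n^{s-\delta})$, using [17] (Theorem 3). For sparse regression, such a bound had been ruled out under the weighted clique hypothesis [18], which [17] refutes.

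**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm. The vector $y_U$ agrees with $y$ on $U$ and vanishes elsewhere. We write

$$
\|M\|_{(r)}\triangleq\max_{|W|\le r}\|M_{WW}\|,\qquad
\mu\triangleq\min_{\|x\|=1,\ \|x\|_0\le s}x^TCx .
$$

Except in the exact results, we count real arithmetic operations, including square roots. Symmetric elimination finds, in polynomial time, a vector $z$ supported on a given set with $z^TMz>0$, if one exists. We call this *testing* the set.

## 2. Generalized Eigenvalue Problems

We will specialize our results to three instances.

- **PCA.** Here $A=-\Sigma$ and $C=I$, where $\Sigma\succeq0$ has eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$. The best $s$-sparse variance is $\mathrm{OPT}=-f^*$.
- **FDA.** Here $A=-vv^T$, where $v$ is the difference of the class means, and $C$ is the within-class covariance.
- **CCA.** Let $\Sigma$ be the joint covariance of two views. Then $C$ is its block-diagonal part and $A=C-\Sigma$. We have $-C\preceq A\preceq C$, so $|f|\le1$.

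## 3. The Proposed Algorithm

For $M=\lambda C-A$, the inequality $f(z)<\lambda$ is equivalent to $z^TMz>0$. We bisect on $\lambda$.

> **Algorithm 1.** Input a bound $lb\le f^*$ and a tolerance $\zeta>0$. Let $x$ be the best coordinate vector and set $ub=f(x)$.
>
> While $ub-lb>\zeta$:
>
> **(S1)** Set $\lambda=(lb+ub)/2$ and $M=\lambda C-A$. Generate candidates (Section 4).
>
> **(S2)** Use them to look for a sparse $z$ with $z^TMz>0$ (Section 5).
>
> **(S3)** If one is found, set $x=z$ and $ub=\lambda$. Otherwise set $lb=\lambda$.

Suppose that (S2) succeeds whenever $\lambda>f^*+E$, for some $E\ge0$. Then $f(x)\le ub$ and $lb\le f^*+E$ hold throughout. The output therefore satisfies

$$
f(x)\le f^*+E+\zeta . \tag{2}
$$

The number of iterations is logarithmic in the initial value of $(ub-lb)/\zeta$.

The candidates depend on an accuracy $0<\varepsilon\le1/2$, a seed size $1\le k\le s$, and an integer working set size $r$ with

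$$
\min\{n,\ s+4s^2/(k\varepsilon^2)\}\le r\le n. \tag{3}
$$

**Definition 1 (Grid and Seeds).** Let $h\triangleq\varepsilon/\sqrt s$ and

$$
\mathcal G\triangleq\{y\in h\mathbb Z^n:\ \|y\|_0\le s,\ \|y\|\le1\}.
$$

A *seed* is a nonzero member of $\mathcal G$ with at most $k$ nonzero entries.

**Remarks.** **(i)** Rounding an $s$-sparse unit vector toward zero gives a member of $\mathcal G$ within distance $\varepsilon$. **(ii)** Every $y\in\mathcal G$ has $\|y\|_1/h\le s/\varepsilon$. Hence the number of members of $\mathcal G$ supported on a given set of at most $s$ indices is at most

$$
2^s\binom{\lfloor s/\varepsilon\rfloor+s}{s}\le(9/\varepsilon)^s . \tag{4}
$$

## 4. Finding the Working Set

Fix a symmetric matrix $M$. We combine a greedy rule with a random rule.

- **Greedy Strategy.** For $x\in\mathcal G$, let $T(x)$ consist of the $r-\|x\|_0$ indices outside $\mathrm{supp}(x)$ at which $|(Mx)_j|$ is largest. Ties are broken by index. The working set is $W(x)\triangleq\mathrm{supp}(x)\cup T(x)$.
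- **Random Strategy.** Choose $j\in T(x)$ with probability proportional to $(Mx)_j^2$. Independently, choose a nonzero integer $w$ with probability $\psi(w)\triangleq\frac\varepsilon2(1-\varepsilon)^{|w|-1}$. Move to $x+hwe_j$.

This defines a Markov chain. It stops if $Mx$ vanishes on $T(x)$, or if the move would leave $\mathcal G$.

We simulate the chain deterministically, one support size at a time. The initial vector $x^0$ has score 1 and is retained. Each retained vector passes its score to its successors, in proportion to the transition probabilities. Scores arriving at the same vector are added. That vector is retained if its total is at least

$$
\tau\triangleq(\varepsilon/3)^{5s}.
$$

Let $\mathrm{Grow}(x^0)$ be the set of retained vectors, and let $\mathcal F$ be the union of these sets over all seeds.

The scores at each support size sum to at most 1, so $|\mathrm{Grow}(x^0)|\le s/\tau$. Each vector has at most $2n/h$ successors. By (4), we can compute $\mathcal F$ in

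$$
\binom nk(4/\varepsilon)^{6s}\,\mathrm{poly}(n,1/\varepsilon) \tag{5}
$$

operations.

For the analysis, fix $L>0$ and a target $y\in\mathcal G$ with support $S$. The procedure knows neither. The interaction of $U\subseteq S$ with the rest of $y$ is

$$
\Gamma(U)\triangleq\sum_{j\notin U}|y_j|\,|(My_U)_j| .
$$

**Lemma 1.** Let $\emptyset\ne U\subseteq S$, $\nu=\|y_U\|^2$ and $W=W(y_U)$. Assume that $r=n$ or $\nu\ge(k/s)\|y\|^2$. If $\|M_{WW}\|\le L$ and $\Gamma(U)>\varepsilon L\nu$, then the step from $y_U$ chooses an index in $S$ with probability at least $\varepsilon^4|U|/(4s)$.

*Proof.* Write $g=My_U$ and $T=T(y_U)$. The norm bound gives $\|g_T\|\le L\sqrt\nu$.

Suppose $r<n$. Then $|T|\ge4s^2/(k\varepsilon^2)$, so every $j\notin W$ satisfies

$$
|g_j|\le\frac{\|g_T\|}{\sqrt{|T|}}\le\frac{\varepsilon L\sqrt{k\nu}}{2s}.
$$

Also $\|y\|_1\le\sqrt s\,\|y\|\le s\sqrt{\nu/k}$. Thus the indices outside $W$ contribute at most $\varepsilon L\nu/2$ to $\Gamma(U)$. If $r=n$, there are no such indices.

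In both cases $\sum_{j\in T}|y_j||g_j|>\varepsilon L\nu/2$. Since $\|y\|\le1$, Cauchy–Schwarz gives $\|g_{T\cap S}\|>\varepsilon L\nu/2$. The required probability is therefore

$$
\frac{\|g_{T\cap S}\|^2}{\|g_T\|^2}\ge\frac{\varepsilon^2\nu}4 .
$$

Finally, $\nu\ge|U|h^2=\varepsilon^2|U|/s$. ∎

**Lemma 2.** Let $\emptyset\ne U_0\subseteq S$. Assume that $r=n$ or $\|y_{U_0}\|^2\ge(k/s)\|y\|^2$. Then $\mathrm{Grow}(y_{U_0})$ contains a vector $y_U$, with $U_0\subseteq U\subseteq S$, such that

$$
\Gamma(U)\le\varepsilon L\|y_U\|^2\qquad\text{or}\qquad\|M_{WW}\|>L\ \text{ for }W=W(y_U). \tag{6}
$$

*Proof.* Call $U$ terminal if (6) holds. The set $S$ is terminal because $\Gamma(S)=0$. Let $P(U)$ be the probability that the chain started at $y_U$ reaches a terminal restriction of $y$, having visited only restrictions of $y$.

Put $q_t=\varepsilon^4t/(4s)$. We claim that, for $U_0\subseteq U\subseteq S$,

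$$
P(U)\ge\prod_{j\in S\setminus U}\psi(y_j/h)\ \prod_{t=|U|}^sq_t .
$$

For terminal $U$ we have $P(U)=1$. Otherwise, let $p_j$ be the probability of choosing index $j$. Then

$$
P(U)=\sum_{j\in S\setminus U}p_j\,\psi(y_j/h)\,P(U\cup\{j\}).
$$

Lemma 1 gives $\sum_{j\in S\setminus U}p_j\ge q_{|U|}$, so the claim follows by downward induction on $|U|$.

Since $\|y\|_1/h\le s/\varepsilon$, the first product is at least $(\varepsilon/2)^s(1-\varepsilon)^{s/\varepsilon}\ge(\varepsilon/8)^s$. Since $s!\ge(s/e)^s$, the second is at least $(\varepsilon^4/(4e))^s$. Hence

$$
P(U_0)\ge\Big(\frac{\varepsilon^5}{32e}\Big)^s>2^s\tau .
$$

The score of a vector is the probability of reaching it through retained vectors. There are at most $2^s$ restrictions of $y$. So the probability that the first non-retained vector visited is a restriction of $y$ is at most $2^s\tau$. This is less than $P(U_0)$. Some path to a terminal restriction therefore consists entirely of retained vectors. ∎

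**Lemma 3 (Decomposition).** Suppose $\|M_{WW}\|\le L$ for the working set $W$ of every member of $\mathcal F$. Then every $y\in\mathcal G$ is a sum of vectors $y^1,\dots,y^q\in\mathcal F$ with disjoint supports such that

$$
\sum_{a<b}|(y^a)^TMy^b|\le\varepsilon L\|y\|^2 .
$$

*Proof.* If $y\ne0$, let $U_0$ index its $k$ nonzero entries of largest magnitude, or all of them if there are fewer. Then $y_{U_0}$ is a seed and $\|y_{U_0}\|^2\ge(k/s)\|y\|^2$. Lemma 2 yields $y^1=y_U\in\mathcal F$ satisfying the first alternative in (6).

Repeat with the target $y-y^1\in\mathcal G$, and continue until nothing remains. At stage $a$, the bound on $\Gamma$ gives $\sum_{b>a}|(y^a)^TMy^b|\le\varepsilon L\|y^a\|^2$. Sum over $a$. ∎

**Remarks.** **(i)** The list $\mathcal F$ depends on $M$ but not on $y$. **(ii)** The proof relies on adding the scores of equal vectors. A single order of discovery may have probability as small as $s^{-\Theta(s)}$.

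## 5. Solving the Subproblem

This section gives three ways to carry out the search at a fixed $\lambda$.

### 5.1 A Direct Method

The *strict* version evaluates $z^TMz$ for every $z\in\mathcal F$. The *relaxed* version tests every working set $W(z)$, $z\in\mathcal F$. Their outputs are $s$-sparse and $r$-sparse, respectively. Both have cost (5).

**Proposition 1.** Let $L>0$ and $\|M\|_{(s)}\le L$. Suppose some $s$-sparse unit vector $x$ has $x^TMx>4\varepsilon L$.

**(i)** If $\|M\|_{(r)}\le L$, the strict version succeeds.

**(ii)** If $M_{WW}\succeq-LI$ whenever $|W|=r$, the relaxed version succeeds.

*Proof.* Round $x$ toward zero to obtain $y\in\mathcal G$. Both vectors are supported in $\mathrm{supp}(x)$, so $y^TMy\ge x^TMx-2\varepsilon L>2\varepsilon L$.

**(i)** Lemma 3 gives $\sum_a(y^a)^TMy^a\ge y^TMy-2\varepsilon L>0$. One of the terms is positive.

**(ii)** Suppose every test fails. Then $-LI\preceq M_{WW}\preceq0$ for all tested sets, so Lemma 3 applies. As in (i), some $z\in\mathcal F$ has $z^TMz>0$. The test of $W(z)$ would then have succeeded, a contradiction. ∎

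### 5.2 A Method for Low-Rank Terms

A few large eigenvalues can make $\|M\|$ much larger than $\|M\|_{(s)}$. The next result removes their effect. Its proof is in Appendix A.

**Proposition 2.** Let $M=VV^T+R$ be given, with $V\in\mathbb R^{n\times p}$ and $R$ symmetric. There is a procedure of cost

$$
\varepsilon^{-O(p)}\,(n\varepsilon^{-s})^{O(1/\varepsilon^2)} \tag{7}
$$

with the following property. Suppose that, for some $L>0$, we have $\|R\|\le L$ and $\|VV^T\|_{(s)}\le L$, and some $s$-sparse unit vector $x$ has $x^TMx>20\varepsilon L$. Then the procedure finds an $s$-sparse $z$ with $z^TMz>0$. It does not need to know $L$.

### 5.3 An Exact Method

For blocks of three coordinates, positive definiteness is an additive condition on angles.

**Proposition 3.** Fix $s\ge3$. Let $A,C$ have integer entries of size $n^{O(1)}$, and let $\lambda$ be a rational number with $O(\log n)$ bits. We can decide whether $f^*\le\lambda$, and if so find a support of value at most $\lambda$, using:

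- $n^{s-1}\mathrm{polylog}(n)$ time, and
- $O(n^{s-3})$ maximum-weight triangle computations, each on at most $2n$ vertices with integer weights of size $n^{O(1)}$.

*Proof.* Put $B=A-\lambda C$. We have $f^*\le\lambda$ exactly when some principal submatrix of $B$ of order at most $s$ is not positive definite. Check the orders up to $s-1$ directly, and assume that all these submatrices are positive definite.

For each set $U$ of size $s-3$, form the Schur complement $Y$ of $B_{UU}$ in $B$. Its principal minors of orders one and two are positive. We may therefore define

$$
\theta_{ij}=\arccos\big(Y_{ij}/\sqrt{Y_{ii}Y_{jj}}\big)\in(0,\pi).
$$

Consider a triple $J$ outside $U$, with angles $a,b,c$, and put $\sigma=(a+b+c)/2$. The submatrix of $B$ on $U\cup J$ is positive definite exactly when

$$
D\triangleq\frac{\det Y_{JJ}}{\prod_{j\in J}Y_{jj}}
=1+2\cos a\cos b\cos c-\cos^2a-\cos^2b-\cos^2c
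$$

is positive. A classical identity of spherical trigonometry gives

$$
D=4\prod_{i=0}^3\sin t_i,\qquad(t_0,t_1,t_2,t_3)=(\pi-\sigma,\ \sigma-a,\ \sigma-b,\ \sigma-c).
$$

Each $t_i$ lies in $(-\pi/2,\pi)$, and any two have a positive sum. Thus at most one is nonpositive, and $D>0$ exactly when all four are positive.

Create vertices $(i,+)$ and $(i,-)$ for each $i\notin U$. For $i\ne j$, join their vertices with weight $\theta_{ij}$ if the signs agree, and with weight $\pi-\theta_{ij}$ otherwise. The triangles over $J$ have weights $2\pi-2t_i$, for $0\le i\le3$.

If $D\le0$, one of these weights is at least $2\pi$. If $D>0$, then $D\ge n^{-O(1)}$, since $D$ is rational with $O(\log n)$ bits. In that case $t_i\ge\sin t_i\ge D/4$, so all these weights are at most $2\pi-n^{-O(1)}$.

Round the weights to $O(\log n)$ bits, finely enough to preserve this gap. A heaviest triangle then has $D\le0$ whenever any triangle does, and we check it exactly. Each graph takes $n^2\mathrm{polylog}(n)$ time to build. ∎

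## 6. Global Analysis of Algorithm 1

We now prove the main results.

**Theorem 1.** Let $0<\varepsilon\le1/2$ and $1\le k\le s$. Set

$$
r=\min\{n,\ s+\lceil4s^2/(k\varepsilon^2)\rceil\},\qquad\kappa=\|C\|_{(r)}/\mu .
$$

With the direct method, each iteration of Algorithm 1 costs $\binom nk(4/\varepsilon)^{6s}\mathrm{poly}(n,1/\varepsilon)$ operations.

**(i)** If $8\varepsilon\kappa\le1$, the strict version returns an $s$-sparse $x$ with

$$
f(x)\le f^*+\frac{8\varepsilon\,\|A-f^*C\|_{(r)}}{\mu}+\zeta .
$$

**(ii)** If $A\preceq0$, the relaxed version returns an $r$-sparse $x$ with

$$
f(x)\le(1-4\varepsilon\kappa)f^*+\zeta .
$$

*Proof.* Let $x^*$ be an optimal unit vector. Consider an iteration with $d\triangleq\lambda-f^*>0$. Then

$$
(x^*)^TMx^*=d\,(x^*)^TCx^*\ge d\mu .
$$

**(i)** Put $N=\|A-f^*C\|_{(r)}$ and $L=N+d\kappa\mu$. Then $\|M\|_{(r)}\le L$. If $d>8\varepsilon N/\mu$, then

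$$
4\varepsilon L\le4\varepsilon N+d\mu/2<d\mu .
$$

Proposition 1(i) and (2) give the claim.

**(ii)** Every trial value has $\lambda\le0$. So $d>0$ implies $f^*<0$, and both $|\lambda|$ and $d$ are at most $|f^*|$. Put $L=|f^*|\kappa\mu$.

Since $M\succeq\lambda C$, we have $M_{WW}\succeq-LI$ for $|W|\le r$. An $s$-sparse unit vector $z$ satisfies $z^TMz\le d\,z^TCz\le L$. Hence $\|M\|_{(s)}\le L$. If $d>4\varepsilon\kappa|f^*|$, then $d\mu>4\varepsilon L$. Apply Proposition 1(ii) and (2). ∎

**Theorem 2.** Let a decomposition $A=A_0-VV^T$ be given, with $V\in\mathbb R^{n\times p}$. Assume $40\varepsilon\|C\|\le\mu$. With the procedure of Proposition 2, each iteration of Algorithm 1 has cost (7). The output is $s$-sparse and satisfies

$$
f(x)\le f^*+\frac{40\varepsilon\,\|A_0-f^*C\|}{\mu}+\zeta .
$$

*Proof.* Let $d=\lambda-f^*>0$, and put $N=\|A_0-f^*C\|$ and $L=N+d\|C\|$. Then $M=VV^T+R$, where $R=\lambda C-A_0$ has $\|R\|\le L$.

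Every $s$-sparse unit vector $z$ has $z^T(A-f^*C)z\ge0$, so $\|V^Tz\|^2\le N$. Thus $\|VV^T\|_{(s)}\le L$. If $d>40\varepsilon N/\mu$, then $d\mu>20\varepsilon L$. Apply Proposition 2 to an optimal unit vector, and use (2). ∎

**Theorem 3.** Fix $s\ge3$ and $c\ge1$. There is $\delta>0$ such that, for integer $A$ and $C\succ0$ with entries bounded by $n^c$, an optimal support of (1) can be found in time $O(n^{s-\delta})$.

*Proof.* The best value on a support $S$ is a root of $\det(A_{SS}-\lambda C_{SS})$. This is an integer polynomial of degree at most $s$, with coefficients of size $n^{O(1)}$. So all these values have size $n^{O(1)}$. Two distinct values differ by at least $n^{-O(1)}$, by root separation [19] applied to the square-free part of the product of their polynomials. Therefore $O(\log n)$ bisection steps with Proposition 3 identify an optimal support.

A heaviest triangle can be found from one min-plus matrix product, and hence from one all-pairs shortest paths computation on $O(n)$ vertices. Alman and Vassilevska Williams [17] solve the latter problem, for polynomially bounded integer weights, in time $O(n^{3-\delta'})$ with $\delta'>0$. Any $0<\delta<\min\{1,\delta'\}$ works. ∎

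**Corollary 1.** Fix $0<\eta<1$. The implied constants below may depend on $\eta$.

**(i)** For every PCA instance, $2^{O(s)}\mathrm{poly}(n)$ operations give an $s$-sparse unit vector of variance at least $\mathrm{OPT}-\eta\sigma_1$.

**(ii)** For every PCA instance, the same bound gives a unit vector with $O(s\min\{s,\log n\})$ nonzero entries and variance at least $(1-\eta)\mathrm{OPT}$.

**(iii)** Given the $p<n$ leading eigenpairs of $\Sigma$, $2^{O(s+p)}\mathrm{poly}(n)$ operations give an $s$-sparse unit vector of variance at least $\mathrm{OPT}-\eta\max\{\mathrm{OPT},\sigma_{p+1}\}$.

**(iv)** If the condition number of $C$ is at most a fixed constant, $2^{O(s)}\mathrm{poly}(n)$ operations give an $s$-sparse solution with relative error $\eta$ for FDA, and with additive error $\eta$ for CCA.

*Proof.* For PCA, $\max_i\Sigma_{ii}\le\mathrm{OPT}\le s\max_i\Sigma_{ii}$. Taking $\zeta=\frac\eta2\max_i\Sigma_{ii}$ therefore requires $O(\log(2s/\eta))$ iterations.

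For (i), use Theorem 1(i) with $k=1$ and $\|\mathrm{OPT}\cdot I-\Sigma\|\le\sigma_1$. For (ii), use Theorem 1(ii) with $k=\lceil s/\log_2n\rceil$, so that $\binom nk\le n2^s$. For (iii), use Theorem 2 with $0\preceq-A_0\preceq\sigma_{p+1}I$.

For FDA, use Theorem 2 with $p=1$ and $A_0=0$. The best coordinate vector is within a factor $O(s)$ of optimal, which supplies $lb$ and $\zeta$ as above. For CCA, use Theorem 1(i) with $k=1$, $lb=-1$ and $\|A-f^*C\|\le2\|C\|$. ∎

Theorem 1 involves only submatrices of order $r$. It therefore also applies when there are far fewer samples than variables.

**Corollary 2.** Fix $0<a\le b$ and let $aI\preceq\Sigma\preceq bI$. Form the sample PCA or CCA problem from $m$ independent draws of $N(0,\Sigma)$. There are $\varepsilon_0,c>0$, depending only on $a,b$, such that the following holds. Let $\varepsilon\le\varepsilon_0$, $1\le k\le s$, and

$$
m\ge c\,\frac sk\cdot\frac{s\log(en/s)}{\varepsilon^2}.
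$$

With probability at least $1-4(s/(en))^s$, the strict version returns an $s$-sparse vector whose population objective is within $c\varepsilon$ of the best $s$-sparse population value. Its cost is $\binom nk\varepsilon^{-O(s)}\mathrm{poly}(n)$.

The proof is in Appendix B.

**Remarks.** **(i)** The bound $2^{O(s)}\mathrm{poly}(n)$ is polynomial for $s=O(\log n)$. It is $\binom ns^{o(1)}\mathrm{poly}(n)$ for every $s=o(n)$.

**(ii)** Corollary 2 has a seed–sample tradeoff of the kind known for spiked models [11, 12]. It costs an extra factor $\varepsilon^{-O(s)}$, but assumes neither a sparse eigenvector nor a gap.

**(iii)** Additive error $\varepsilon\|A\|$ cannot be achieved in time $F(s)\,\mathrm{poly}(n,1/\varepsilon)$, for any computable $F$, unless $\mathrm{FPT}=\mathrm W[1]$. This follows from the clique reduction of [20]. The largest $s$-sparse eigenvalue of an adjacency matrix is $s-1$ if the graph has an $s$-clique, and at most $s-1-2/(s+1)$ otherwise.

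## 7. Conclusions

Greedy working sets combined with residual-weighted growth give global guarantees for the sparse generalized eigenvalue problem. At fixed additive accuracy and conditioning, the search is exponential only in $s$. The results are theoretical: the constants are large, and we report no experiments. They concern the algorithms given here, and not the original method of [1]. It remains open whether the exact problem admits a saving in the exponent that grows with $s$.

# Appendix

## A. Proof of Proposition 2

If $V=0$, use Proposition 1(i) with $k=1$. Otherwise we linearize the low-rank term. A good solution may then consist of many pieces. We enumerate its large pieces and replace its small ones from a precomputed reserve.

**The procedure.** Apply Section 4 to the matrix $R$, with $k=1$ and $r=n$. If some $z\in\mathcal F$ has $z^TRz>0$, return it, since $M\succeq R$. From now on assume

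$$
z^TRz\le0\quad\text{for all }z\in\mathcal F. \tag{8}
$$

Let $g_0=\max_i(VV^T)_{ii}$. For each radius $\rho$ with $\rho^2=2^jg_0$ and $0\le j\le\lceil\log_2s\rceil$, enumerate the points $\xi\in(\varepsilon\rho/\sqrt p)\mathbb Z^p$ with $\|\xi\|\le\rho$. As in (4), there are at most $(9/\varepsilon)^p$ points per radius.

For each $\xi$, put

$$
c=V\xi,\qquad\phi(z)=2c^Tz+z^TRz .
$$

Let $H$ index the $s$ entries of $c$ of largest magnitude. Call $z\in\mathcal F$ *light* if its support avoids $H$ and

$$
\|z\|_0\le\varepsilon^2s,\qquad\|z\|^2\le\frac{\|z\|_0}{\varepsilon^2s},\qquad\phi(z)>0 .
$$

Build a *reserve* of light vectors with disjoint supports. At each step add an available vector with the largest ratio $\phi(z)/\|z\|_0$. Stop when the supports have total size at least $s+s/\varepsilon^6$, or when no vector is available. Let $Z$ be the union of $H$ and these supports. Then $|Z|\le4s/\varepsilon^6$.

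Test, for the matrix $M$, every set of size at most $s$ that is a union of the following parts, any of which may be empty:

- the support of a member of $\mathrm{Grow}(x^0)$, for some nonzero $x^0\in\mathcal G$ supported in $Z$;
- the supports of at most $\varepsilon^{-2}$ members of $\mathcal F$;
- at most $s$ indices of $Z$.

The first and third parts have $\varepsilon^{-O(s)}$ choices, and $|\mathcal F|\le n\varepsilon^{-O(s)}$. This gives the cost (7).

**Step 1: linearization.** Round $x$ toward zero to obtain $y\in\mathcal G$. Since $\|M\|_{(s)}\le2L$, we have $y^TMy>16\varepsilon L$.

The number $G=\|VV^T\|_{(s)}$ lies in $[g_0,sg_0]$, so some radius satisfies $G\le\rho^2\le2G$. Round $V^Ty$ toward zero on its lattice. The resulting $\xi$ satisfies $\|\xi\|^2\le L$ and $\|\xi-V^Ty\|^2\le2\varepsilon^2L\le\varepsilon L$. For every $z$,

$$
z^TMz=\phi(z)-\|\xi\|^2+\|V^Tz-\xi\|^2 .
$$

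Thus $\phi(y)-\|\xi\|^2>15\varepsilon L$. It suffices to find $z$, supported on a tested set, with

$$
\phi(z)\ge\phi(y)-12\varepsilon L. \tag{9}
$$

We also have $\|c_H\|\le\sqrt G\,\|\xi\|\le L$. Hence $|c_j|\le L/\sqrt s$ for $j\notin H$.

**Step 2: decomposition.** If $y_Z\ne0$, apply Lemma 2 with $U_0=Z\cap\mathrm{supp}(y)$ to obtain a piece $y^0$. Otherwise put $y^0=0$. Apply Lemma 3 to $y-y^0$. This gives pieces $y^1,\dots,y^q\in\mathcal F$ that avoid $Z$, with

$$
\sum_{0\le a<b\le q}|(y^a)^TRy^b|\le\varepsilon L .
$$

Consequently $\phi$ is additive, up to an error $2\varepsilon L$, on every subfamily of the pieces.

Let $v$ be the sum of $y^0$ and all other pieces with more than $\varepsilon^2s$ nonzero entries. There are at most $\varepsilon^{-2}$ of the latter.

Among the remaining pieces, those with $\|y^a\|^2>\|y^a\|_0/(\varepsilon^2s)$ have total support size at most $\varepsilon^2s$. By (8) and the bound on $c$, their $\phi$-values sum to at most $2\varepsilon L$. Every other remaining piece is light or has $\phi\le0$. Therefore

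$$
\phi(y)\le\phi(v)+\sum_{a\ge1:\ y^a\text{ light}}\phi(y^a)+6\varepsilon L. \tag{10}
$$

If this sum is empty, $z=v$ satisfies (9).

**Step 3: replacement.** Otherwise, let $s'$ be the total support size of these light pieces, and let $\beta$ be their largest ratio $\phi(y^a)/\|y^a\|_0$. By (8) and lightness, $0<\beta\le2L/(\varepsilon s)$.

These pieces avoid $Z$, so they were available throughout the construction of the reserve. The reserve therefore reached its full size, and each of its members has ratio at least $\beta$.

Start with $u=0$. While $\|u\|_0\le s'-\varepsilon^2s$, add to $u$ an unused reserve vector, chosen as follows. The unused vectors have total support size $Q\ge s/\varepsilon^6$. Their sum has norm at most $\sqrt{Q/s}/\varepsilon$. Also $\|v+u\|\le1+1/\varepsilon\le2/\varepsilon$. Hence

$$
\sum_{w\text{ unused}}2w^TR(v+u)\ge-\frac{4L}{\varepsilon^2}\sqrt{\frac Qs}\ge-\frac{4\varepsilon LQ}{s}.
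$$

Some unused $w$ therefore satisfies $2w^TR(v+u)\ge-4\varepsilon L\|w\|_0/s$. Adding it changes $\phi(v+u)$ by at least $(\beta-4\varepsilon L/s)\|w\|_0$.

At the end, $s'-\varepsilon^2s<\|u\|_0\le s'$. It follows that

$$
\phi(v+u)\ge\phi(v)+\beta(s'-\varepsilon^2s)-4\varepsilon L\ge\phi(v)+\beta s'-6\varepsilon L .
$$

The sum in (10) is at most $\beta s'$, so $z=v+u$ satisfies (9). Finally, $\mathrm{supp}(u)\subseteq Z$ and $\|v\|_0+\|u\|_0\le s$. Thus $\mathrm{supp}(v)\cup\mathrm{supp}(u)$ is a tested set. ∎

## B. Proof of Corollary 2

All implied constants depend only on $a,b$. Let $\hat\Sigma$ be the sample second-moment matrix. We use the standard covariance bound obtained from [21, Theorem 4.6.1] and a union bound over supports. If $m\ge q\log(en/q)$, then

$$
\|\hat\Sigma-\Sigma\|_{(q)}=O\Big(\sqrt{q\log(en/q)/m}\Big)
$$

with probability at least $1-2e^{-q\log(en/q)}$.

Apply this with $q=s$ and $q=r$, where $r$ is as in Theorem 1. Note that $s\le r\le6s^2/(k\varepsilon^2)$. With the stated probability,

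$$
\|\hat\Sigma-\Sigma\|_{(s)}=O(\varepsilon),\qquad\|\hat\Sigma\|_{(r)}=O(1).
$$

Taking the block-diagonal part does not increase these norms. For small $\varepsilon_0$, the sample problem therefore has $\mu=\Omega(1)$, $\kappa=O(1)$ and $\|A-f^*C\|_{(r)}=O(1)$. In particular $8\varepsilon\kappa\le1$. Its objective differs from the population objective by $O(\varepsilon)$ on every $s$-sparse vector.

The sample matrix $C$ may be singular, but the proof of Theorem 1(i) uses only $\mu>0$. Run Algorithm 1 with $\zeta=\varepsilon$ and a sufficiently negative constant $lb$. The output is $O(\varepsilon)$-optimal for the sample problem, and hence for the population problem. There are $O(\log(1/\varepsilon))$ iterations, each of cost (5). ∎
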